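# Unconstrained CCA by Completing the Square: A Short Proof for the Eckart–Young Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Eigenvalue Problems (GEPs) underlie Canonical Correlation Analysis (CCA) and its relatives. Chapman, Wells and Lawry Aguila showed that an unconstrained quartic objective recovers the top subspace of a GEP and has no spurious local minima. However, existing proofs either rest on the Eckart–Young theorem and its equality case or pass through an analysis of stationary points. We give a simpler proof of both results. Once the weights are rotated into triangular form, completing the square writes the excess loss as a sum of squares. The global minima can be read off from this sum, and at any other point a small change to one column decreases it. The proof uses no derivatives, compactness or induction, and it allows repeated eigenvalues, negative eigenvalues and weights of any rank. The same identity also gives a quantitative strict saddle property under any positive eigengap.

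## 1 Introduction

CCA, Partial Least Squares and their multiview extensions all ask for the leading solutions of $Au=\lambda Bu$, with $A$ symmetric and $B$ positive definite. Chapman et al. (2024) compute these by minimizing

$$
\mathcal L(U)=\operatorname{trace}\big(-2\,U^\top AU+(U^\top BU)^2\big),\qquad U\in\mathbb R^{D\times K}. \tag{1}
$$

Their main theoretical result has two parts. The global minima of $\mathcal L$ are the suitably scaled bases of top-$K$ subspaces (their Proposition 3.1), and every local minimum is global (their Proposition 3.2). These facts justify their algorithms for stochastic and Deep CCA.

However, the proofs are much heavier than the statements. The first part uses the equality case of von Neumann's trace inequality, and the second uses three further lemmas and the CS decomposition. A shorter route, known from matrix factorization, is to find all the stationary points and then rule out the wrong ones.

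Both routes can be avoided. The objective is invariant under $U\mapsto UO$ for orthogonal $O$, and this freedom is usually spent on making the columns of $U$ orthogonal. We spend it on making $U$ *triangular in the eigenbasis*. Then the $k$-th column has Rayleigh quotient at most $\lambda_k$, whether or not $U$ is stationary, and the columns can be handled one at a time.

Section 2 sets up the triangular form. Section 3 gives the identity and states the results, and Section 4 compares the argument with earlier ones. The two proofs are in Appendices A and B.1, and the only theorems of linear algebra they quote are the spectral theorem and the QR decomposition. Appendix B.2 contains a quantitative extension on which neither proof depends.

## 2 A common setting for global and local minima

Throughout, $K\ge1$ is arbitrary and $u_1,\dots,u_K$ are the columns of $U$. The index $i\in[D]$ runs over rows and $k,l\in[K]$ over columns. We write $e_1,\dots,e_D$ for the standard basis.

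### 2.1 Background: GEPs and their top subspaces

Let $A,B\in\mathbb R^{D\times D}$ be symmetric, with $B$ positive definite. The spectral theorem for $B^{-1/2}AB^{-1/2}$ gives an invertible matrix $V$ such that

$$
V^\top BV=I,\qquad V^\top AV=\operatorname{diag}(\lambda_1,\dots,\lambda_D),\qquad \lambda_1\ge\dots\ge\lambda_D .
$$

The $\lambda_i$ are the generalized eigenvalues. Put $\mu_k=\max(\lambda_k,0)$ for $k\le D$ and $\mu_k=0$ for $k>D$.

**Definition 2.1 (Scaled top-$K$ matrix).** We call $U$ a *scaled top-$K$ matrix* if

$$
Au_k=\mu_kBu_k\quad\text{and}\quad u_k^\top Bu_l=\mu_k\delta_{kl}\qquad\text{for all }k,l\in[K].
$$

Suppose there are at least $K$ positive eigenvalues. Then the definition says exactly that $U=U_K\Lambda_K^{1/2}$, where $\Lambda_K=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and the columns of $U_K$ are $B$-orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. In particular, the columns of $U$ span a top-$K$ subspace.

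### 2.2 Triangular form

**Diagonalizing the problem:** the substitution $U=VW$ turns both (1) and Definition 2.1 into their counterparts for the pair $(\operatorname{diag}(\lambda_i),I)$. In the proofs we therefore take $A=\operatorname{diag}(\lambda_i)$ and $B=I$.

**Rotating the weights:** whatever its shape or rank, $U^\top$ has a QR decomposition $U^\top=OR$ with $O\in\mathbb R^{K\times K}$ orthogonal. Then $UO=R^\top$ is lower triangular. Right multiplication by $O$ is an isometry that preserves $\mathcal L$, so it preserves local and global minima. When studying a given $U$ we may therefore assume that it is *triangular*:

$$
U_{ik}=0\qquad\text{whenever } i<k. \tag{2}
$$

## 3 One identity and its consequences

### 3.1 The excess loss as a sum of squares

Define $\mathcal E(U)=\mathcal L(U)+\sum_{k=1}^K\mu_k^2$.

**Lemma 3.1 (Completing the square).** *Let $A=\operatorname{diag}(\lambda_i)$ and $B=I$. For every $U$,*

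$$
\mathcal E(U)=\sum_k\big(\|u_k\|^2-\mu_k\big)^2+\sum_{k\ne l}\langle u_k,u_l\rangle^2+2\sum_{k,i}(\mu_k-\lambda_i)\,U_{ik}^2 . \tag{3}
$$

*If $U$ is triangular, then every summand is non-negative.*

*Proof.* Writing (1) in terms of columns gives

$$
\mathcal L(U)=\sum_k\|u_k\|^4+\sum_{k\ne l}\langle u_k,u_l\rangle^2-2\sum_{k,i}\lambda_iU_{ik}^2 .
$$

Now substitute $\|u_k\|^4+\mu_k^2=(\|u_k\|^2-\mu_k)^2+2\mu_k\sum_iU_{ik}^2$. If $U$ is triangular and $U_{ik}\neq0$, then $i\ge k$, so $\mu_k\ge\lambda_k\ge\lambda_i$. ∎

### 3.2 Global and local minima

The first result is the equality case of (3), which is spelled out in Appendix A.

**Proposition 3.2 (Global minima).** *The minimum of $\mathcal L$ is $-\sum_{k=1}^K\mu_k^2$. It is attained exactly at the matrices $U_\star O$, where $U_\star$ is a scaled top-$K$ matrix and $O$ is orthogonal.*

When $\lambda_K>0$, the minimum is $-\sum_{k=1}^K\lambda_k^2$ and the minimizers are the matrices $U_K\Lambda_K^{1/2}O$. This is the full statement proved by Chapman et al. (2024, Appendix A.4), who assume $\lambda_K>0$.

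The second result is proved in Appendix B.1. If a summand of (3) is positive, we shrink a column that appears in it, and we steer the length of that column using a direction that increases none of the remaining terms.

**Proposition 3.3 (Local minima).** *Every local minimum of $\mathcal L$ is a global minimum.*

The same two moves give a quantitative statement, made precise in Appendix B.2.

**Corollary 3.4 (Informal: strict saddles).** *At every $U$, the gradient is large, or the Hessian has a substantially negative eigenvalue, or the loss is nearly minimal. If $\mu_K>\mu_{K+1}$, then in the last case $U$ is near a global minimum.*

## 4 Related Work

**The original proof:** Chapman et al. (2024) derive the Eckart–Young theorem with its equality case (Eckart and Young, 1936) from von Neumann's inequality. They then transfer it to factored estimators and to indefinite targets. For local minima they remove the negative eigenspace, optimize within a fixed subspace, and rotate that subspace using the CS decomposition. The rotation is worked out when a simple leading eigenvector lies outside the subspace, and is sketched in general.

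**Proofs through stationary points:** for $B=I$, the objective differs from $\|A-UU^\top\|_F^2$ by a constant, and its landscape was known earlier. See Liu et al. (2015) and the summary in Gao et al. (2021, Theorem 2.1). The method goes back to Baldi and Hornik (1989). Recently, Josz and Ouyang (2026, Theorem 4.3 and Corollary 4.4) gave an elementary proof that asymmetric factorization has no spurious second-order stationary points. It also yields the Eckart–Young theorem, and they deduce the symmetric case from it.

The simplest earlier argument that we know is of this type, and in its leanest form it has four steps:

1. Derive the stationarity equation and diagonalize $U^\top U$, so that the non-zero columns become eigenvectors.
2. Extend these to an eigenbasis and match them against the ordered spectrum, allowing for multiplicities and zero columns.
3. Exhibit negative curvature for each wrong selection of eigenvalues.
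4. Use coercivity and compactness, or the Eckart–Young theorem, to conclude that the remaining points are global minima.

On that route even the minimum value comes only at the end. Here it comes at once from (3), and local minima need just one more dimension count. The stationary points are never identified. Table 1 summarizes the differences.

| | Chapman et al. | Stationary points | This paper |
|---|---|---|---|
| Minimum value | von Neumann, Eckart–Young, splitting of the spectrum | Steps 1–4 | Summands of (3) are non-negative |
| All minimizers | Equality cases, square root lemma | Steps 1–4 | Summands of (3) vanish |
| Local minima | Three lemmas, CS decomposition | Steps 1–4 | Shrink one column in (3) |

*Table 1: What each argument uses.*

**Borrowed ideas:** choosing a basis of a subspace adapted to the flag of eigenvectors is a classical device in the study of eigenvalue sums, and the dimension count in Lemma B.1 is that of the Courant–Fischer theorem. See Bhatia (1997, Chapter III) for both. Completing the square with one shift common to all columns gives the known link between symmetric factorization and trace-penalty minimization (Liu et al., 2015), whereas (3) uses a separate shift for each column. For $K=1$, our descent path is a straight line in the squared coordinates, the substitution familiar from hidden convexity (Ben-Tal and Teboulle, 1996). Gao et al. (2021) also use a triangular structure, but they impose it on the gradient in order to define a new algorithm. Our contribution is to combine the triangular form (2), the identity (3) and a one-column descent into a single proof. We are not aware of an earlier proof of this form.

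## 5 Conclusion

In triangular form, the excess Eckart–Young loss is a sum of squares that measure three defects of the columns: wrong length, failure of orthogonality, and weight on smaller eigenvalues. The global minima are the points with no defect, and the total defect of any one column can be reduced by moving that column alone. This proves the main result of Chapman et al. (2024) in full, with no assumption on the spectrum.

## Appendix A: Characterization of the global minima

*Proof of Proposition 3.2.* Take $A$ diagonal and $B=I$. At any scaled top-$K$ matrix all three sums in (3) vanish, so $\mathcal E=0$ there and at all its rotations. One such matrix has columns $\sqrt{\mu_k}\,e_k$, with zero columns for $k>D$.

Conversely, rotate an arbitrary $U$ into triangular form. Lemma 3.1 gives $\mathcal E(U)\ge0$, with equality only if every summand of (3) vanishes. In that case the first two sums give $\langle u_k,u_l\rangle=\mu_k\delta_{kl}$. The third gives $(\mu_k-\lambda_i)U_{ik}=0$ for all $i$ and $k$, that is, $Au_k=\mu_ku_k$. So the rotated matrix is a scaled top-$K$ matrix. ∎

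## Appendix B: No spurious local minima

Take $A$ diagonal, $B=I$ and $U$ triangular. The terms of (3) that involve the $k$-th column add up to $h_k(u_k)$, where

$$
h_k(x)=\big(\|x\|^2-\mu_k\big)^2+2q_k(x),\qquad
q_k(x)=\sum_{l:\,l\ne k}\langle x,u_l\rangle^2+\sum_i(\mu_k-\lambda_i)\,x_i^2 .
$$

Since (3) holds for all matrices, triangular or not, replacing $u_k$ by any vector $x$ changes $\mathcal L$ by exactly $h_k(x)-h_k(u_k)$.

### B.1 Qualitative result

We give the descent argument first and then the one lemma it needs.

*Proof of Proposition 3.3.* Suppose $U$ is not a global minimum. Then some summand of (3) is positive and none is negative, so $h_k(u_k)>0$ for some $k$. Let $z$ be the vector provided by Lemma B.1 below, and fix $t\in(0,1]$.

The squared length of $\sqrt{1-t}\,u_k+sz$ is $(1-t)\|u_k\|^2$ at $s=0$, and it is at least $(1-t)\|u_k\|^2+t\mu_k$ at $s=\sqrt t$. So for some $s\in[0,\sqrt t]$ the vector $x_t=\sqrt{1-t}\,u_k+sz$ satisfies

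$$
\|x_t\|^2-\mu_k=(1-t)\big(\|u_k\|^2-\mu_k\big).
$$

Together with (4), this gives

$$
h_k(x_t)\le(1-t)^2\big(\|u_k\|^2-\mu_k\big)^2+2(1-t)\,q_k(u_k)\le(1-t)\,h_k(u_k)<h_k(u_k).
$$

As $x_t\to u_k$ when $t\to0$, the matrix $U$ is not a local minimum. ∎

**Lemma B.1 (A free direction).** *Let $U$ be triangular and $k\in[K]$. There is a vector $z$ with $\|z\|^2=\mu_k$ and $\langle z,u_k\rangle\ge0$ such that*

$$
q_k(cu_k+sz)\le c^2q_k(u_k)\qquad\text{for all }c,s\in\mathbb R. \tag{4}
$$

*Proof.* If $\mu_k=0$, take $z=0$. Otherwise $k\le D$ and $\mu_k=\lambda_k$. The $k$-dimensional space $\operatorname{span}\{e_1,\dots,e_k\}$ contains a non-zero $z$ orthogonal to $u_1,\dots,u_{k-1}$. Give it the required length and sign. By (2), it is also orthogonal to $u_{k+1},\dots,u_K$.

Adding $sz$ to $cu_k$ therefore leaves the first sum in $q_k$ unchanged. In the second sum, the terms with $i>k$ are unchanged, the term $i=k$ has coefficient zero, and the terms with $i<k$ were zero and become non-positive. Hence $q_k(cu_k+sz)\le q_k(cu_k)=c^2q_k(u_k)$. ∎

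### B.2 Quantitative result

The next statement is in the original coordinates. Let $b$ be the smallest eigenvalue of $B$. Gradients, Hessians and distances are taken with respect to the Frobenius norm.

**Proposition B.2 (Strict saddles).**

*(a) Let $\tau\ge0$. If $\|\nabla\mathcal L(U)\|_F\le2b^{1/2}\tau^{3/2}$ and $\nabla^2\mathcal L(U)\succeq-2b\tau I$, then*

$$
\mathcal E(U)\le3\tau\sum_{k=1}^K\mu_k+K\tau^2 .
$$

*(b) If $\eta=\mu_K-\mu_{K+1}>0$, then every $U$ lies within distance $\sqrt{2\,\mathcal E(U)/(b\eta)}$ of a global minimum.*

*Proof.* Since $VV^\top=B^{-1}$, the substitution $U=VW$ has operator norm $b^{-1/2}$. By the chain rule, it suffices to treat $A$ diagonal, $B=I$, $b=1$ and $U$ triangular.

**Part (a).** Fix $k$ and drop it from the notation. Put $\delta=\|u\|^2-\mu$. The derivative of $h(cu)$ at $c=1$ is $4\delta\|u\|^2+4q(u)$, so the gradient bound gives

$$
\delta\|u\|^2+q(u)\le\tfrac12\tau^{3/2}\|u\|. \tag{5}
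$$

We claim that $|\delta|\le\tau$. If $\delta>\tau$, then $\|u\|\ge\sqrt\delta>0$. Since $q(u)\ge0$, (5) gives $\delta^{3/2}\le\tau^{3/2}/2$, a contradiction.

If $\delta<-\tau$, then $\mu>0$. Take $z$ from Lemma B.1 and put $\alpha=\langle z,u\rangle$. By (4),

$$
h(u+sz)\le(\delta+2\alpha s+\mu s^2)^2+2q(u)\qquad\text{for all }s\in\mathbb R,
$$

with equality at $s=0$. So at $s=0$ the left side has first derivative $4\delta\alpha$ and second derivative at most $8\alpha^2+4\delta\mu$. The gradient bound gives $4|\delta|\alpha\le2\tau^{3/2}\sqrt\mu$, and hence $\alpha^2\le\tau\mu/4$. The second derivative is then at most $(2\tau+4\delta)\mu<-2\tau\|z\|^2$. This contradicts the Hessian bound and proves the claim.

Using (5), $\|u\|^2=\mu+\delta$ and $|\delta|\le\tau$, we obtain

$$
h(u)=\delta^2+2q(u)\le\tau^{3/2}\|u\|-\delta^2-2\delta\mu\le\tau^{3/2}\sqrt{\mu+\tau}+2\tau\mu\le3\tau\mu+\tau^2 .
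$$

Finally, $\mathcal E(U)\le\sum_kh_k(u_k)$ by (3), so summing over $k$ proves (a).

**Part (b).** Here $\mu_K>0$, so $K\le D$ and $\mu_k=\lambda_k$ for $k\le K$. Let $Z$ have columns $\sqrt{\lambda_k}\,e_k$, and put $T=\sum_{i>K}\sum_kU_{ik}^2$. Lemma 3.1 gives $\mathcal E(U)\ge2\eta T$. Expanding the square,

$$
\|UU^\top-ZZ^\top\|_F^2=\mathcal E(U)+2\sum_{i>K}\lambda_i\sum_kU_{ik}^2\le\mathcal E(U)+2\mu_{K+1}T\le\frac{\mu_K}{\eta}\,\mathcal E(U).
$$

Lemma 6 of Ge et al. (2017) states that, for any $U,Z\in\mathbb R^{D\times K}$,

$$
2(\sqrt2-1)\,\sigma_K(ZZ^\top)\min_{O^\top O=I}\|U-ZO\|_F^2\le\|UU^\top-ZZ^\top\|_F^2 ,
$$

where $\sigma_K$ denotes the $K$-th largest singular value. In our case $\sigma_K(ZZ^\top)=\mu_K$, and each $ZO$ is a global minimum. Since $2(\sqrt2-1)>1/2$, part (b) follows. ∎

**Remark B.3 (Comparison of hypotheses).** Taking $\tau=0$ in (a) shows that every second-order stationary point is a global minimum. For their informal Corollary 3.3, Chapman et al. (2024) import a strict saddle bound from Ge et al. (2017) that assumes a positive semi-definite target with $\lambda_K\ge15\lambda_{K+1}$. Where it applies, that bound has better parameters than Proposition B.2. On the other hand, Proposition B.2 holds for any positive gap and for indefinite $A$. This matters for CCA, where $A$ has zero diagonal blocks and so is indefinite unless it vanishes. We make no new claim about the running time of stochastic gradient descent.
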